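# Transferring Arbitrary Feedback Policies from Fitted to Unknown Gaussian Disturbances in Linear Systems with Convex Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a known linear system with convex constraints, driven by a nondegenerate Gaussian disturbance sequence of total dimension $D$ whose mean and covariance are unknown. From $O((D+\log(1/\delta))/\varepsilon)$ sampled sequences we fit two Gaussian models and enlarge their standard deviations by the factor $1+\varepsilon$. We prove that, with probability at least $1-\delta$, the true disturbance is a convex combination of one sequence known in advance and six causally computed sequences, each distributed *exactly* as one of the models. Hence any two feedback policies with risk $\alpha$ under their models combine into a policy with true risk at most $6\alpha+\delta$, subject to one deterministic feasibility check. With nearly optimal designs, the risk is at most $14(\mathrm{OPT}+\delta)$, where $\mathrm{OPT}$ is the least risk achievable with known moments and a disturbance $1+\varepsilon$ times larger. At risk levels below $e^{-C/\varepsilon}$ the constant factor can be removed. In that range, and also in high dimension, the sample size is optimal up to constants for small $\varepsilon$. All probabilities include the randomness of the sample.

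## I. Introduction

A controller for a safety critical vehicle is often designed against a Gaussian model fitted to recorded disturbances. The design may optimize a risk allocation, tune feedback gains, or solve a dynamic program. Each step can exploit errors in the fit, so the risk computed under the model need not be the risk of the vehicle. We ask how much data is needed to turn the first number into a guarantee on the second.

Priore and Oishi [1] address this question for open loop control and polytopic targets; see also [2]. They apply Boole's inequality and bound each half-space through its sample mean and sample standard deviation. With $M$ half-spaces and risk $\alpha$, they need at least $4M/(9\alpha)-1$ samples, and their margins stay conservative as the sample grows. The scenario approach [3], [4] needs order $d/\alpha$ samples for $d$ decision variables. Scaling can reduce this for rare events [5], but feedback must still be finitely parameterized. For general multistage policies, the usual sample average bounds are exponential in the horizon [6].

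Other methods transfer a guarantee from a fitted model. A change of measure, as in [7], applies to any event. It requires the fitted law to be close to the true one, and learning a Gaussian in total variation takes order $D^2$ samples [8]. Moment ambiguity sets [9] instead enlarge the sample covariance until it dominates the true covariance. With a factor $(1+\varepsilon)^2$, this takes order $D/\varepsilon^2$ samples [10]. Recent designs based on estimated Gaussian models include affine feedback [11]. We know of no guarantee for arbitrary policies from a number of samples linear in $D$.

Our main result is an *exact causal reduction from an unknown Gaussian disturbance to two known ones*. It uses order $(D+\log(1/\delta))/\varepsilon$ samples, regardless of the number of inputs, the number of constraints, or the complexity of the policies. The gain over $D/\varepsilon^2$ arises because the first order errors of the two models cancel. The price is a constant factor in the risk and a randomized controller. The two design problems with known distributions must still be solved, and we do not optimize constants.

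Several ingredients are borrowed.

- Convex combinations of simulated closed loops are used in interpolation based control [12].
- Exchanging the roles of two subsamples is the idea of cross-fitting [13].
- Representing a martingale as an average of two Gaussian processes appears in Hajek [14]. Sums of a few Gaussian vectors are also related to Talagrand's convexity problem [15].
- Adjoining the future observation to the sample is the device of [16] and [1]. We combine it with the invariance behind rotation tests [17].
- Our dynamic programming lemma follows the pattern of the log-concavity argument in [18].

Section II states the problem. Section III gives the decomposition and the controller. Section IV compares the controller with the known-moment optimum and proves the lower bound. Section V concludes.

## II. Preliminaries and Problem Setup

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The first $t-1$ entries of a vector $\eta$ are $\eta_{<t}$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. We use the fact that $\bar\Phi(z)e^{z^2/2}$ is decreasing. Cholesky factors are lower triangular with positive diagonal. The letters $C,c$ denote positive absolute constants that may change from line to line.

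### A. Problem Formulation

Consider the system

$$x(k+1)=Ax(k)+Bu(k)+B_w w(k),\qquad k=0,\dots,N-1, \tag{1}$$

with known matrices and known $x(0)$. The matrix $B_w$ has full column rank, so past disturbances can be recovered from the state. Stack the states, inputs and disturbances as $X$, $U$ and $W\in\mathbb R^D$. Then $X=X(U,W)$ is affine.

The requirement is $(X,U)\in\mathcal T$, where $\mathcal T$ is closed and convex. This covers time-varying target sets, input constraints, and a bound on a convex cost.

**Definition 1.** A *policy* chooses each $u(k)$ as a measurable function of $w(0),\dots,w(k-1)$ and an independent random seed. Its *risk* under a law $P$ for $W$ is

$$\mathrm{Risk}(\pi;P)=\mathbb P\big((X,U)\notin\mathcal T\big).$$

A map from $\mathbb R^D$ to $\mathbb R^D$ is *causal* if entry $t$ of its output depends only on the first $t$ entries of its input.

**Assumption 1.** $W\sim\mathcal N(\mu,\Sigma)$, where $\mu$ and $\Sigma\succ0$ are unknown. Correlation across time is arbitrary.

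**Assumption 2.** We have $N_s$ independent copies of $W$, independent of the disturbance met in operation.

Our benchmark knows $\mu$ and $\Sigma$, but faces a disturbance enlarged by a factor $\lambda$:

$$\mathrm{OPT}(\lambda)=\inf_\pi\ \mathrm{Risk}\big(\pi;\mathcal N(\mu,\lambda^2\Sigma)\big).$$

**Problem 1.** Under Assumptions 1 and 2, compute from as few samples as possible a policy with violation probability at most $\alpha$, whenever $\mathrm{OPT}(1+\varepsilon)\le\alpha$.

As in the concentration inequality of [1], the violation probability is taken over both the sample and $W$. It also includes the controller's seed.

## III. Methods

We write the disturbance as a convex combination of virtual disturbances with known laws. Each drives a simulated copy of (1), and the real plant receives the same combination of the simulated inputs.

### A. Establishing a Sample Based Decomposition

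Split $N_s=3(m+1)$ samples into three equal blocks. Let $\hat\mu_i$ and $\hat\Sigma_i$ be the sample mean and unbiased sample covariance of block $i$, and let $L_i$ be the Cholesky factor of $\hat\Sigma_i$. With $\kappa=1+\varepsilon$, the two design models are

$$\hat P_i=\mathcal N(\hat\mu_i,\kappa^2\hat\Sigma_i),\qquad i=1,2.$$

The following theorem is proved in Appendix A.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and

$$m\ge C_0\,\frac{D+\log(1/\delta)}{\varepsilon}. \tag{2}$$

Under Assumptions 1 and 2, one can construct positive weights $\theta_0,\dots,\theta_6$ with sum one and vectors $W_0,\dots,W_6$, using only the samples, $W$ and independent random numbers, such that:

1. The weights and $W_0$ do not depend on $W$. The vectors $W_1,\dots,W_6$ are causal functions of $W$.
2. Given block 1, each of $W_1,W_2,W_5,W_6$ has law $\hat P_1$. Given block 2, each of $W_3,W_4$ has law $\hat P_2$.
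3. With probability at least $1-\delta$,

$$W=\sum_{j=0}^6\theta_jW_j. \tag{3}$$

To see the idea, suppose the mean is known to be zero, and put $R=L_1L_2^{-1}$. The vector $L_2^{-1}W$ has a known law and is independent of block 1. So $RW$ has a known law given block 1, and likewise $R^{-1}W$ given block 2. Moreover,

$$W=\tfrac12RW+\tfrac12R^{-1}W+\Delta W,\qquad \Delta=\tfrac12(R-I)(R^{-1}-I). \tag{4}$$

In coordinates where $\Sigma=I$, the matrix $R-I$ has norm of order $\sqrt{D/m}$, while $\Delta$ has norm of order $D/m$. The proof splits each of the three terms in (4) into two exact Gaussian vectors. Block 3 is used for the last term.

The probability that (3) fails depends only on $D$, $m$ and $\varepsilon$. It can therefore be evaluated by simulation, without knowing $C_0$.

### B. Convex Target Set Constraint

**Reformulation 1.**

1. For $i=1,2$, design a policy $\pi_i$ by any measurable rule that uses only block $i$. Let $\alpha_i=\mathrm{Risk}(\pi_i;\hat P_i)$.
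2. Find $U_0$ with $(X(U_0,W_0),U_0)\in\mathcal T$, for example the one of least norm. If there is none, decline to operate.
3. During operation, simulate six copies of (1) from $x(0)$, with copy $j$ driven by $W_j$. Copies $1,2,5,6$ use $\pi_1$, and copies $3,4$ use $\pi_2$, with independent seeds.
4. Apply $u(k)=\sum_{j=0}^6\theta_ju_j(k)$, where $u_j$ is the input of copy $j$ and $u_0$ is read from $U_0$.

This is a policy by part 1 of Theorem 1. Step 2 is a deterministic convex feasibility problem, solved before operation.

**Theorem 2.** Under the hypotheses of Theorem 1,

$$\mathbb P\big(\text{the controller operates and }(X,U)\notin\mathcal T\big)\le4\,\mathbb E\alpha_1+2\,\mathbb E\alpha_2+\delta .$$

*Proof.* Let $(X_j,U_j)$ be the trajectory of copy $j$, and let $X_0=X(U_0,W_0)$. Since $X(\cdot,\cdot)$ is affine, (3) implies

$$(X,U)=\sum_{j=0}^6\theta_j(X_j,U_j). \tag{5}$$

The set $\mathcal T$ is convex and contains $(X_0,U_0)$. A violation therefore requires that (3) fails or that one of the six copies violates the constraint. By part 2 of Theorem 1, a copy that uses $\pi_i$ does so with probability $\mathbb E\alpha_i$. Boole's inequality finishes the proof. ∎

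Thus designs with risk $\alpha/7$, together with $\delta=\alpha/7$, give the bound $\alpha$. Three further properties follow directly.

- When (5) holds, every convex cost satisfies $J(X,U)\le\sum_j\theta_jJ(X_j,U_j)$.
- A convex input constraint that $\pi_1$, $\pi_2$ and $U_0$ always obey is always obeyed by $U$.
- If both designs are open loop, so is the result, and no simulation is needed. Each design may optimize its risk allocation on the same block that it uses to estimate moments.

## IV. Results

Both comparisons in this section are theoretical.

### A. Comparison With the Known-Moment Optimum

The next theorem bounds the conservatism of the method. Declining to operate now counts as a violation. The proof is in Appendix B.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1]$.

(a) If $\delta\in(0,1/2]$ and $N_s\ge C(D+\log(1/\delta))/\varepsilon$, then Reformulation 1, with $\kappa=\sqrt{1+\varepsilon}$ and designs within $\delta$ of the least risk for their models, has violation probability at most

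$$14\big(\mathrm{OPT}(1+\varepsilon)+\delta\big).$$

(b) If $\alpha\le e^{-C/\varepsilon}$, then $N_s\ge C(D+\log(1/\alpha))/\varepsilon$ samples suffice to solve Problem 1.

Taking $\delta=\alpha\le 1/2$ in (a) solves Problem 1 up to a factor 28 in the risk, with no further restriction on $\alpha$.

### B. Comparison With All Sample Based Approaches

No method improves the order of the sample size in the following ranges, even if it is allowed a constant factor in the risk.

**Theorem 4.** For each $K\ge1$ there is a constant $C_K$ with the following property. Let $D\ge4$ be even, $\varepsilon\in(0,1/20]$, $\alpha\le1/(100K)$, and $\ell=\log(1/\alpha)$. Suppose that

$$\ell\ge C_K/\varepsilon\qquad\text{or}\qquad D\ge64\,\ell/\varepsilon^2 .$$

Suppose a method has violation probability at most $K\alpha$ for every system, target set and Gaussian law of dimension $D$ with $\mathrm{OPT}(1+\varepsilon)\le\alpha$. Then

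$$N_s+1\ge c\,(D+\ell)/\varepsilon .$$

*Proof.* Take $N=2$, $A=0$ and $B=B_w=I_p$, with $p=D/2$.

*The term $D/\varepsilon$.* Let $w(0)$ and $z$ be independent $\mathcal N(0,I_p)$ vectors, and let $w(1)=\Theta w(0)+z$ for an unknown matrix $\Theta$. Require the first $q$ entries of $x(2)$ to have squared norm at most $(1+\varepsilon)^2y$. The input $u(1)=-\Theta w(0)$ shows that $\mathrm{OPT}(1+\varepsilon)\le\mathbb P(\chi^2_q>y)$ for every $\Theta$.

Give $\Theta$ independent standard normal entries, and let the rows of $Z$ be the sampled values of $w(0)$. Given the samples and the new $w(0)$, the vector $w(1)$ is Gaussian with covariance $(1+h)I_p$, where

$$h=w(0)^\top(I+Z^\top Z)^{-1}w(0)\ \ge\ \frac{|w(0)|^2}{1+|Zw(0)|^2/|w(0)|^2}$$

by the Cauchy–Schwarz inequality. The last expression has the law of $\chi_p^2/(1+\chi^2_{N_s})$, with independent numerator and denominator. The Paley–Zygmund inequality gives $\mathbb P(\chi^2_p\ge p/2)\ge1/8$, and Markov's inequality gives $\mathbb P(\chi^2_{N_s}\le2N_s)\ge1/2$.

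Suppose that $2+4N_s\le p/(4\varepsilon)$. Then $1+h\ge1+4\varepsilon\ge(1+\varepsilon)^3$ with probability at least $1/16$. A centered isotropic Gaussian gives a centered ball at least as much mass as any translate of it. Hence, for some $\Theta$, the violation probability is at least

$$\tfrac1{16}\,\mathbb P\big(\chi^2_q>y/(1+\varepsilon)\big). \tag{6}$$

If $\ell\ge C_K/\varepsilon$, take $q=2$ and $y=2\ell$. Then $\mathrm{OPT}(1+\varepsilon)\le\alpha$, while (6) equals $\alpha e^{\varepsilon\ell/(1+\varepsilon)}/16$, which exceeds $K\alpha$ for large $C_K$.

If $D\ge64\ell/\varepsilon^2$, take $q=p$ and $y=(1+\varepsilon/2)p$. The Chernoff bound gives $\mathrm{OPT}(1+\varepsilon)\le e^{-p\varepsilon^2/32}\le\alpha$. Since $y/(1+\varepsilon)\le(1-\varepsilon/4)p$, Chebyshev's inequality shows that (6) is at least $1/32>K\alpha$.

Both cases contradict the hypothesis, so $N_s+1\ge D/(32\varepsilon)$. In the second case $\ell\le D$, and the proof is complete.

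*The term $\ell/\varepsilon$ when $\ell\ge C_K/\varepsilon$.* Put

$$\sigma=1+10\varepsilon,\qquad \zeta=\bar\Phi^{-1}(\alpha/2),\qquad 2y=(1+\varepsilon)(1+\sigma)\zeta .$$

With subscripts denoting entries, require $x_1(1)\le0$, $x_2(1)\le0$ and $u_1(0)+u_2(0)\ge-2y$. Under hypothesis $j\in\{1,2\}$, the entries of $W$ are independent standard normals, except that $w_j(0)$ has standard deviation $\sigma$. Giving each of the two state constraints a margin of $(1+\varepsilon)\zeta$ standard deviations shows that $\mathrm{OPT}(1+\varepsilon)\le\alpha$ under both hypotheses.

Let $\mathcal E=\{u_1(0)\ge-y\}$. Outside $\mathcal E$, either $u_2(0)\ge-y$ or the input constraint is violated. So the violation probabilities under the two hypotheses are at least $\mathbb P_1(\mathcal E)\bar\Phi(y/\sigma)$ and $\mathbb P_2(\mathcal E^c)\bar\Phi(y/\sigma)$.

We have $y/\sigma\le(1-\varepsilon)\zeta$, and $\zeta^2\ge\ell$ for large $C_K$. Therefore $\bar\Phi(y/\sigma)\ge(\alpha/2)e^{\varepsilon\ell/2}$. The Kullback–Leibler divergence per sample is $\frac12(\sigma-\sigma^{-1})^2\le200\varepsilon^2$. The Bretagnolle–Huber inequality [19, Ch. 2] gives

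$$\mathbb P_1(\mathcal E)+\mathbb P_2(\mathcal E^c)\ge\tfrac12e^{-200N_s\varepsilon^2}.$$

Thus $8K\ge\exp(\varepsilon\ell/2-200N_s\varepsilon^2)$. For $C_K\ge4\log(8K)$, this yields $N_s\ge\ell/(800\varepsilon)$. ∎

## V. Conclusion

For linear systems with convex constraints, control under an unknown nondegenerate Gaussian disturbance reduces to two designs under known Gaussian laws and one deterministic feasibility problem. The reduction accepts arbitrary feedback policies and loses a constant factor in risk. For $\varepsilon\le1/20$, $\alpha\le e^{-C/\varepsilon}$ and even $D\ge4$, the worst case sample complexity of Problem 1 is $\Theta((D+\log(1/\alpha))/\varepsilon)$. We have not determined whether the constant factor in risk can be removed at this sample size when $\alpha$ is larger.

## Appendix

### A. Proof of Theorem 1

We need two lemmas. The first splits a process into two Gaussian processes, one entry at a time.

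**Lemma 1.** Let $\eta_1,\dots,\eta_D$ be adapted to a filtration $(\mathcal F_t)$. Suppose that, given $\mathcal F_{t-1}$, the variable $\eta_t$ has the law of $\sqrt v\,z$. Here $z$ is standard normal, and $v>0$ is independent of $z$ with an $\mathcal F_{t-1}$-measurable law $\Pi_t$. Put

$$G_t(y)=\int e^{-y/v}\,\Pi_t(dv),$$

and fix $a,\tau>0$. There are vectors $g^+,g^-$, each $\mathcal N(0,I_D)$ and independent of $\mathcal F_0$, such that $g_t^\pm$ are computed from $\eta_t$, $\Pi_t$ and fresh random numbers, and

$$\mathbb P\Big(G_t(a^2\tau)\le e^{-\tau}\text{ for all }t,\ \text{ and }\ \eta\ne\tfrac a2(g^++g^-)\Big)\le De^{-\tau}.$$

*Proof.* Condition on $\mathcal F_{t-1}$ and on the random numbers already used. The latter are independent of the whole filtration, so they do not change the conditional law of $\eta_t$.

After observing $\eta_t$, draw $\eta_t'$ from the conditional law that makes $(\eta_t,\eta_t')$ distributed as $\sqrt v\,(z,z')$, where $z'$ is another independent standard normal. Write

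$$(\eta_t,\eta'_t)=\sqrt{2y}\,(\cos\phi,\sin\phi).$$

The angle $\phi$ is uniform and independent of $y$, and $y$ has the continuous survival function $G_t$. So $s=-\log G_t(y)$ is standard exponential. Define

$$\psi=\arccos\min\Big\{1,\sqrt{y/(a^2s)}\Big\},\qquad g_t^\pm=\sqrt{2s}\,\cos(\phi\pm\psi).$$

Since $\psi$ is a function of $y$, each angle $\phi\pm\psi$ is uniform modulo $2\pi$ and independent of $s$. Hence each $g_t^\pm$ is standard normal given the past. This proves the claims about the laws.

If $y\le a^2s$, then

$$\tfrac a2(g_t^++g_t^-)=a\sqrt{2s}\cos\phi\cos\psi=\eta_t .$$

Suppose $G_t(a^2\tau)\le e^{-\tau}$. The function $\log G_t$ is convex and vanishes at zero, so $\log G_t(y)\le-y/a^2$ for $0\le y\le a^2\tau$. The identity at step $t$ can therefore fail only if $y>a^2\tau$. This has conditional probability $G_t(a^2\tau)\le e^{-\tau}$. Sum over $t$. ∎

We use Bartlett's decomposition [20, Thm. 3.2.14]. If $m\hat\Sigma$ is Wishart with $m\ge D$ degrees of freedom and scale $\Sigma$, and $L$ is the Cholesky factor of $\Sigma$, then the Cholesky factor of $\hat\Sigma$ is $\hat L=LT/\sqrt m$. Here $T$ is lower triangular with independent entries, $T_{tt}^2\sim\chi^2_{m-t+1}$, and $T_{ts}\sim\mathcal N(0,1)$ for $s<t$.

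**Lemma 2.** Let $\hat\Sigma$ be as above, and let $Y\sim\mathcal N(0,\Sigma)$ be independent of it.

(a) Let $\eta=\hat L^{-1}Y$. Given $\eta_{<t}$, the entry $\eta_t$ has the law of $\sqrt v\,z$ with $v=(m+|\eta_{<t}|^2)/\chi^2_{m-t+1}$.

(b) Let $S=(m\hat\Sigma+YY^\top)/(m+1)$. Let $\rho>0$ be independent of $(\hat\Sigma,Y)$, with $(m+1)\rho^2\sim\chi^2_{m+1}$. Given $S$, the vector $\rho Y$ has law $\mathcal N(0,S)$.

*Proof.* (a) With $z=L^{-1}Y$ we have $T\eta=\sqrt m\,z$, so

$$\eta_t=\Big(\sqrt m\,z_t-\sum_{s<t}T_{ts}\eta_s\Big)\Big/T_{tt}.$$

Row $t$ of $T$ and $z_t$ are independent of $\eta_{<t}$, which gives the claim.

(b) Write $(m+1)S=ZZ^\top$, where $Z$ has $m+1$ independent $\mathcal N(0,\Sigma)$ columns and its first column is $Y$. Let $h\sim\mathcal N(0,I_{m+1})$ be independent of $Z$. The law of $Z$ is invariant under right multiplication by orthogonal matrices, so $(ZZ^\top,Zh)$ has the same law as $(ZZ^\top,|h|Y)$. Given $Z$, the vector $Zh$ is $\mathcal N(0,ZZ^\top)$. Divide by $\sqrt{m+1}$. ∎

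*Proof of Theorem 1.* Set

$$\tau=D+\log\frac4\delta,\quad r=\frac\tau m,\quad c_m=\sqrt{1+\frac1{m+1}},\quad a=\frac{1+\varepsilon/2}{c_m},\quad b=\frac{\varepsilon}{8c_m}.$$

By (2), the ratio $r/\varepsilon$ is as small as we wish when $C_0$ is large. In particular $m\ge D$. The sample mean and sample covariance of each block are independent.

**Step 1: an identity.** Let $R$ and $\Delta$ be as in (4), so that $\Delta=I-\frac12(R+R^{-1})$. Both are lower triangular. Define

$$\eta^{(1)}=\frac{L_2^{-1}(W-\hat\mu_2)}{c_m},\qquad \eta^{(2)}=\frac{L_1^{-1}(W-\hat\mu_1)}{c_m},\qquad Y=\frac{W-\hat\mu_3}{c_m},$$

$$\bar\mu=\frac{\hat\mu_1+\hat\mu_2}2,\qquad d=\frac{\hat\mu_1-\hat\mu_2}2,\qquad e_0=\Delta(\hat\mu_3-\bar\mu)-\tfrac12(R-R^{-1})d .$$

Substituting $W-\hat\mu_2=W-\bar\mu+d$ and $W-\hat\mu_1=W-\bar\mu-d$ gives

$$W=\bar\mu+e_0+\frac{c_m}2L_1\eta^{(1)}+\frac{c_m}2L_2\eta^{(2)}+c_m\Delta Y. \tag{7}$$

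**Step 2: the two main terms.** The vector $\eta^{(1)}$ is causal in $W$ and independent of block 1. By Lemma 2(a), Lemma 1 applies to it, with $\mathcal F_t$ generated by block 1 and the first $t$ entries of $\eta^{(1)}$. Here

$$G_t(y)=\Big(1+\frac{2y}{m+|\eta^{(1)}_{<t}|^2}\Big)^{-(m-t+1)/2},$$

and the mixing laws involve no unknown parameter. We obtain causal standard Gaussian vectors $g_1,g_2$, each independent of block 1. In the same way, $\eta^{(2)}$ gives $g_3,g_4$, each independent of block 2.

Since $\log(1+s)\ge s/(1+s)$ and $D\le\tau$, the condition $G_t(a^2\tau)\le e^{-\tau}$ holds for all $t$ whenever

$$a^2(m-3\tau)\ge m+|\eta^{(i)}|^2. \tag{8}$$

**Step 3: the remainder.** Draw $\rho$ as in Lemma 2(b) and $h\sim\mathcal N(0,I_D)$, independently of everything else. Put

$$S=\frac{m\hat\Sigma_3+YY^\top}{m+1},\qquad \Gamma=\frac{L_1^{-1}\Delta}b,\qquad \xi=\rho\,\Gamma Y,\qquad H=\Gamma S\Gamma^\top .$$

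The triple $(Y,S,\rho)$ is independent of blocks 1 and 2. By Lemma 2(b), given these two blocks and $S$, the vector $\xi$ is $\mathcal N(0,H)$.

Let $t_*$ be the first $t$ for which the leading $t\times t$ block of $I-H$ is not positive definite, and let $t_*=D+1$ if there is none. Let $Q$ be the Cholesky factor of the leading block of $I-H$ of size $t_*-1$. Define the first $t_*-1$ entries of $g_5$ and $g_6$ as

$$\xi_{<t_*}+Qh_{<t_*}\qquad\text{and}\qquad \xi_{<t_*}-Qh_{<t_*},$$

and let their remaining entries equal those of $h$. Given blocks 1 and 2 and $S$, each of $g_5,g_6$ is $\mathcal N(0,I_D)$. Each is therefore independent of block 1. If $\|H\|<1$, then $g_5+g_6=2\xi$.

This step is causal. Since $\Gamma$ is lower triangular, the leading $t\times t$ block of $H$ depends on $W$ only through its first $t$ entries. That block determines whether $t<t_*$ and, if so, row $t$ of $Q$.

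**Step 4: assembly.** Let $W_j=\hat\mu_1+\kappa L_1g_j$ for $j=1,2,5,6$, and $W_j=\hat\mu_2+\kappa L_2g_j$ for $j=3,4$. Set

$$\theta_1=\dots=\theta_4=\frac{1+\varepsilon/2}{4\kappa},\qquad \theta_5=\theta_6=\frac{\varepsilon}{16\kappa\max(\rho,1/2)},\qquad \theta_0=\frac{\varepsilon}{2\kappa}-2\theta_5,$$

$$W_0=\bar\mu-\frac{2\theta_5}{\theta_0}\,d+\frac{e_0}{\theta_0}. \tag{9}$$

The weights sum to one, and $\theta_0\ge\varepsilon/(4\kappa)\ge2\theta_5$. Parts 1 and 2 of the theorem now hold.

Suppose that $\rho\ge1/2$, that $\|H\|<1$, and that both splittings of Step 2 succeed. Then the last three terms of (7) equal

$$\theta_1\kappa L_1(g_1+g_2),\qquad \theta_1\kappa L_2(g_3+g_4),\qquad \theta_5\kappa L_1(g_5+g_6).$$

Also $\theta_0W_0+4\theta_1\bar\mu+2\theta_5\hat\mu_1=\bar\mu+e_0$. Together these give (3).

**Step 5: the probability of success.** Apply the map $w\mapsto L^{-1}(w-\mu)$ to $W$ and to all samples. This leaves $\eta^{(1)}$, $\eta^{(2)}$, $\xi$ and $H$ unchanged, and transforms each $W_j$ by the same map. So we may assume $\mu=0$ and $\Sigma=I$.

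With probability at least $1-\delta/2$, for $i=1,2,3$,

$$\|L_i-I\|\le C\sqrt r,\qquad|\hat\mu_i|\le C\sqrt r,\qquad|W|^2\le C\tau,\qquad\rho\ge\tfrac12. \tag{10}$$

The last three bounds are chi-square tail bounds. For the first, use Bartlett's decomposition. The strictly lower triangular part of $T$ has norm at most $C(\sqrt D+s)$ with probability at least $1-2e^{-s^2}$ [21, Thm. 4.4.5]. Chi-square tail bounds and a union bound place all diagonal entries within $C\sqrt\tau$ of $\sqrt m$.

On (10), for small $r$, we have $\|R^{\pm1}-I\|\le C\sqrt r$ and $\|S\|\le C$. Hence

$$\|\Delta\|\le Cr,\qquad\|H\|\le Cr^2/\varepsilon^2,\qquad|\eta^{(i)}|^2\le C\tau,\qquad|e_0|\le Cr. \tag{11}$$

For large $C_0$ we get $\|H\|<1$ and $a^2\ge1+\varepsilon/2$, and (8) holds for $i=1,2$. By Lemma 1, (3) fails with probability at most $\delta/2+2De^{-\tau}\le\delta$. ∎

### B. Proof of Theorem 3

For part (a), apply Theorem 1 with $\kappa^2=1+\varepsilon$. Since $\kappa-1\ge\varepsilon/3$, its sample size condition holds. Write $\alpha_*=\mathrm{OPT}(\kappa^2)$, and keep $\tau$ and $r$ as above. The change of variables in Step 5 is affine and causal, with a causal inverse. So in Lemmas 3 and 4 we again take $\mu=0$ and $\Sigma=I$.

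**Lemma 3.** For $i=1,2$, we have $\mathbb E\inf_\pi\mathrm{Risk}(\pi;\hat P_i)\le2\alpha_*+\delta$.

*Proof.* Given block $i$, a draw from $\hat P_i$ is $\widetilde W=\hat\mu_i+\kappa Tg/\sqrt m$, where $T$ is the Bartlett matrix and $g$ is an independent standard Gaussian vector. Let $\mathcal F_t$ be generated by the first $t$ rows of $T$ and the first $t$ entries of $g$ and $\hat\mu_i$. Then $\eta=\widetilde W/\kappa$ satisfies the hypothesis of Lemma 1 with

$$v=\frac{\chi^2_{m-t+1}+|g_{<t}|^2}{m}+\frac1{\kappa^2(m+1)}.$$

Take $a=\kappa$ and $y=\tau/\kappa^2$. With probability at least $1-\delta/2$, we have $|g|^2\le C\tau$. On this event the chi-square moment generating function gives

$$\log\int e^{yv}\,\Pi_t(dv)\le y(1+Cr)\le y\kappa^2=\tau .$$

Since $\kappa^2/v\ge2-v/\kappa^2$, it follows that $G_t(\kappa^2\tau)\le e^{-2\tau}e^{\tau}=e^{-\tau}$. By Lemma 1, with probability at least $1-\delta$, $\widetilde W$ is the midpoint of $\kappa^2g^+$ and $\kappa^2g^-$. Unconditionally, each of these has the law that defines $\alpha_*$.

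Fix any policy $\pi$. Run it on both vectors and average the inputs. For each value of block $i$, this is a policy for the disturbance $\widetilde W$, because $g_{<t}$, and hence $\Pi_t$, can be computed from $\widetilde W_{<t}$. This comparison policy uses the true moments, which is allowed because it only serves to bound an infimum. By convexity, its risk averaged over the block is at most $2\,\mathrm{Risk}(\pi;\mathcal N(0,\kappa^4I))+\delta$. Take the infimum over $\pi$. ∎

**Lemma 4.** If $\alpha_*<1/14$, the controller declines with probability at most $2\alpha_*+\delta$.

*Proof.* Let $\mathcal W$ be the set of $w$ for which some $U$ satisfies $(X(U,w),U)\in\mathcal T$. It is convex and has $\mathcal N(0,\kappa^4I)$ measure at least $1-\alpha_*$. The symmetric convex set $\mathcal S=\mathcal W\cap(-\mathcal W)$ has measure at least $1-2\alpha_*>6/7$. It contains the open unit ball, since otherwise it would lie in a symmetric slab of half-width one, which has measure less than $0.7$.

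By (9), $W_0=Z+e_0/\theta_0$, where $Z=\bar\mu-(2\theta_5/\theta_0)d$. Given $\rho$, the vector $Z$ is a centered isotropic Gaussian with variance at most $1/(m+1)$ per entry. Since $\mathcal S$ is star-shaped about zero and $m\ge3$, we have $\mathbb P(2Z\notin\mathcal S)\le2\alpha_*$.

On (10), the bound (11) gives $|2e_0/\theta_0|\le Cr/\varepsilon<1$. If also $2Z\in\mathcal S$, then $W_0$ is the midpoint of two points of $\mathcal S$, and so lies in $\mathcal W$. ∎

*Proof of Theorem 3(a).* We may assume $\alpha_*<1/14$. Nondegenerate Gaussian laws depend continuously on their parameters in total variation, so the risk is continuous in the parameters, uniformly over policies. A countable family of policies therefore contains a $\delta$-optimal policy for every model. Taking the first such policy is a measurable design rule.

Lemma 3 gives $\mathbb E\alpha_i\le2\alpha_*+2\delta$. By Theorem 2 and Lemma 4, the violation probability is at most

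$$6(2\alpha_*+2\delta)+\delta+(2\alpha_*+\delta)=14(\alpha_*+\delta).\qquad∎$$

For part (b), we trade disturbance size for risk. We use the Ehrhard–Borell inequality [22]. Let $\gamma$ be the standard Gaussian measure, and let $\mathcal C_1,\mathcal C_2$ be convex sets of positive measure. If $a_1,a_2>0$, $a_1+a_2\ge1$ and $|a_1-a_2|\le1$, then

$$\Phi^{-1}\big(\gamma(a_1\mathcal C_1+a_2\mathcal C_2)\big)\ge a_1\Phi^{-1}\big(\gamma(\mathcal C_1)\big)+a_2\Phi^{-1}\big(\gamma(\mathcal C_2)\big). \tag{12}$$

**Lemma 5.** For $\lambda>0$ and $a\ge1$,

$$\Phi^{-1}\big(1-\mathrm{OPT}(\lambda)\big)\ge a\,\Phi^{-1}\big(1-\mathrm{OPT}(a\lambda)\big).$$

*Proof.* At disturbance scale $s$, write $W=\mu+L\xi$ with independent $\xi_t\sim\mathcal N(0,s^2)$. List the inputs and the scalars $\xi_t$ in the order in which they occur. For an initial segment $h$ of this list, let $V^s(h)$ be the optimal probability of meeting the constraint from $h$.

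By finite horizon dynamic programming [23, Ch. 8], $V^s$ is computed backward by taking a supremum at each input and an expectation at each $\xi_t$. On complete lists it is the indicator of a convex set that does not depend on $s$. On the empty list it equals $1-\mathrm{OPT}(s)$.

Let $f^s=\Phi^{-1}(V^s)$, with values in $[-\infty,\infty]$. We show by backward induction that:

1. the set $\{(h,y):y<f^s(h)\}$ is convex for each $s$;
2. $f^\lambda\ge af^{a\lambda}$.

Both statements hold for complete lists. A supremum over an input preserves the second. It also preserves the first, because a projection of a convex set is convex.

At an expectation step, $V^s(h)=\gamma(\mathcal C^s_h)$, where

$$\mathcal C_h^s=\{(z,y)\in\mathbb R^2:y<f^s(h,sz)\}.$$

By the first induction hypothesis, these sets are convex, and

$$\mathcal C^s_{\theta h+(1-\theta)h'}\supseteq\theta\,\mathcal C^s_h+(1-\theta)\,\mathcal C^s_{h'}\qquad(0<\theta<1).$$

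Inequality (12) with weights $\theta$ and $1-\theta$ gives the first statement. By the second induction hypothesis, $\mathcal C_h^\lambda\supseteq a\,\mathcal C_h^{a\lambda}$. Inequality (12) with $a_1=a_2=a/2$ gives the second statement. In both uses, a set of measure zero corresponds to the value $-\infty$ and leaves nothing to prove. ∎

*Proof of Theorem 3(b).* Let $1+\varepsilon_1=\sqrt{1+\varepsilon}$, so that $\varepsilon_1\ge\varepsilon/3$. Let $\zeta=\bar\Phi^{-1}(\alpha)$. For large $C$, we have $\zeta^2\ge\log(1/\alpha)\ge C/\varepsilon$. If $\mathrm{OPT}(1+\varepsilon)\le\alpha$, then Lemma 5 gives

$$\mathrm{OPT}(1+\varepsilon_1)\le\bar\Phi\big((1+\varepsilon_1)\zeta\big)\le\alpha\,e^{-\varepsilon_1\zeta^2}\le\alpha/28 .$$

Apply part (a) with $\varepsilon_1$ in place of $\varepsilon$ and with $\delta=\alpha/28$. ∎

## References

[1] S. Priore and M. Oishi, "Stochastic optimal control for Gaussian disturbances with unknown mean and variance based on sample statistics," arXiv:2303.13036, 2023.

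[2] S. Priore and M. Oishi, "Chance constrained stochastic optimal control based on sample statistics with almost surely probabilistic guarantees," arXiv:2303.16981, 2023.

[3] G. Calafiore and M. Campi, "The scenario approach to robust control design," *IEEE Trans. Autom. Control*, 2006.

[4] M. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, 2008.

[5] J. Choi, A. Deo, C. Lagoa, and A. Subramanyam, "Decision scaling for rare chance-constrained programs," arXiv:2603.17344, 2026.

[6] A. Shapiro and A. Nemirovski, "On complexity of stochastic programming problems," in *Continuous Optimization*, Springer, 2005.

[7] H. Lam and F. Li, "Parametric scenario optimization under limited data: A distributionally robust optimization view," arXiv:1904.11626, 2019.

[8] L. Devroye, A. Mehrabian, and T. Reddad, "The minimax learning rates of normal and Ising undirected graphical models," *Electron. J. Stat.*, 2020.

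[9] E. Delage and Y. Ye, "Distributionally robust optimization under moment uncertainty with application to data-driven problems," *Oper. Res.*, 2010.

[10] Z. Bai and Y. Yin, "Limit of the smallest eigenvalue of a large dimensional sample covariance matrix," *Ann. Probab.*, 1993.

[11] A. Sasfi, A. Padoan, I. Markovsky, and F. Dörfler, "Gaussian behaviors and stochastic data-driven control," arXiv:2607.15949, 2026.

[12] M. Bacic, M. Cannon, Y. I. Lee, and B. Kouvaritakis, "General interpolation in MPC and its advantages," *IEEE Trans. Autom. Control*, 2003.

[13] V. Chernozhukov et al., "Double/debiased machine learning for treatment and structural parameters," *Econom. J.*, 2018.

[14] B. Hajek, "Mean stochastic comparison of diffusions," *Z. Wahrsch. Verw. Gebiete*, 1985.

[15] M. Talagrand, "Are all sets of positive measure essentially convex?" in *Geometric Aspects of Functional Analysis*, Birkhäuser, 1995.

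[16] J. Saw, M. Yang, and T. Mo, "Chebyshev inequality with estimated mean and variance," *Amer. Statist.*, 1984.

[17] Ø. Langsrud, "Rotation tests," *Stat. Comput.*, 2005.

[18] A. Vinod and M. Oishi, "Stochastic reachability of a target tube: Theory and computation," *Automatica*, 2021.

[19] A. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] R. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[22] C. Borell, "Inequalities of the Brunn–Minkowski type for Gaussian measures," *Probab. Theory Related Fields*, 2008.

[23] D. Bertsekas and S. Shreve, *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, 1978.
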